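# GLOBAL ERROR BOUNDS FOR NONTRIVIAL SOLUTIONS OF QUASI-MONOTONE VARIATIONAL INEQUALITIES ON RANDOMLY DEFORMED SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a variational inequality with an arbitrary quasi-monotone operator on $\mathbb R^m$, and deform a compact convex feasible set in the unit ball by a Gaussian affine map. We prove that, with high probability, a global Lipschitz error bound in terms of the normalized residual holds at any solution where the operator does not vanish. Its constant is polynomial in the dimension, the inverse noise level and the inverse failure probability. It depends neither on the operator nor on the shape of the set, and no continuity is assumed. For bounded, uniformly continuous operators that stay away from zero on the deformed set, we deduce a bound on the number of self-adaptive Tseng iterations needed to come within $\delta$ of the solution of the deformed problem. In the Lipschitz case this bound is logarithmic in $1/\delta$. In separable reflexive Banach spaces, for continuous nonvanishing quasi-monotone operators, we show that a Baire-generic affine deformation of a bounded closed convex set makes every feasible sequence with vanishing normalized gap converge strongly.

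**Keywords.** Error bounds; Quasi-monotone variational inequalities; Self-adaptive step sizes; Smoothed analysis; Strong convergence.

## 1. Introduction

Consider a real Banach space $X$, a nonempty closed convex set $S\subset X$ and an operator $B:X\to X^*$. We write $VI(S,B)$ for the set of points $\bar x\in S$ satisfying the variational inequality
$$\langle B\bar x,x-\bar x\rangle\ge0,\quad\forall x\in S.\tag{1.1}$$
A point $\bar x\in S$ is a Minty solution if $\langle Bx,x-\bar x\rangle\ge0$ for all $x\in S$. Every zero of $B$ in $S$ solves (1.1). We call the other solutions *nontrivial*.

For monotone Lipschitz operators on a Hilbert space, Tseng [18] introduced the iteration
$$w_n=P_S(x_n-\lambda_nBx_n),\qquad x_{n+1}=w_n-\lambda_n(Bw_n-Bx_n).\tag{1.2}$$
Ye and He [19] showed that projection methods can work without monotonicity if a Minty solution exists. Liu and Yang [10] combined (1.2) with a self-adaptive step size and obtained weak convergence for quasi-monotone Lipschitz operators under further hypotheses. Owolabi, Mewomo, Yao and Qin [14] proposed a hybrid Bregman version for uniformly continuous quasi-monotone operators, with the aim of strong convergence in reflexive spaces.

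These results do not say how long it takes to get close to a solution. The polynomial-time method of Anagnostides, Farina, Sandholm and Zhang [1] satisfies (1.1) approximately, but its output may be far from every exact solution. The classical way to control the distance is an error bound
$$\|x-\bar x\|\le\kappa\,r(x),\qquad r(x):=\operatorname{dist}\big(0,Bx+N_S(x)\big),\tag{1.3}$$
where $N_S$ is the normal cone; see Tseng [17] for bounds of this type and their role in linear convergence. Such a bound is normally assumed, or derived from strong monotonicity or polyhedral structure. It can fail even for smooth monotone operators (Example 5.2).

For monotone problems, this failure is exceptional. Mignot's differentiability theorem [11], applied to $(B+N_S)^{-1}$ in finite dimensions, gives a local error bound for $B-\omega$ for almost every vector $\omega$. Bolte, Daniilidis and Lewis [6] obtained finer generic properties of semialgebraic convex programs. In the smoothed analysis framework of Spielman and Teng [15], Anagnostides and Sandholm [2] proved a polynomial error bound for zero-sum matrix games with Gaussian noise.

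Additive perturbation is not available for quasi-monotone problems, because an operator all of whose translates $B-\omega$ are quasi-monotone is already monotone [3]. The published generic results known to us, such as those of Aussel and Eberhard [4], concern single-directionality of the operator and give no error bound. This leads to the following question.

*Does quasi-monotonicity alone make a variational inequality well conditioned after a small random change of its data?*

We answer it affirmatively for nontrivial solutions by perturbing the feasible set. Let $B$ be any quasi-monotone operator on $\mathbb R^m$, let $C$ be any compact convex subset of the unit ball, and let $h,p\in(0,1)$. With probability at least $1-p$, a suitable Gaussian affine map $T$ moves each point of $C$ by at most $h$, and any nontrivial solution $\bar x$ on $S=TC$ satisfies
$$\|Bx\|\,\|x-\bar x\|\le\frac{c\,m\sqrt{m+\log(2/p)}}{hp}\;r(x),\quad\forall x\in S.\tag{1.4}$$
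Here $c$ is an absolute constant (Theorem 4.5 and Corollary 4.7). We derive an iteration bound for (1.2) with bounded, uniformly continuous operators (Theorem 4.6). We also prove a qualitative counterpart for continuous nonvanishing operators on separable reflexive spaces (Theorem 4.8).

The proof starts from the observation that, along rank-one deformations, the solution obeys a form of the weak axiom of revealed preference (see [9] for the relation between that axiom and quasi-monotonicity). This property replaces the monotonicity of $(B+N_S)^{-1}$. We combine it with a Vitali-type covering argument and a discretized variant of Minty's change of variables [12]. Conditioning on all but a few random parameters is an idea familiar from the isolation lemma [13].

Section 2 collects notation and known facts. Section 3 describes the random model and the method. Section 4 contains the proofs, Section 5 tests the hypotheses on examples, and Section 6 concludes.

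## 2. Preliminaries

Finite-dimensional spaces carry the Euclidean norm, and matrices carry the operator norm. The closed unit ball of $\mathbb R^d$ is denoted by $U$. The letter $c$ denotes positive absolute constants that may change from line to line. Besides the residual $r$ in (1.3), we use the gap function
$$G(x):=\sup_{z\in S}\langle Bx,x-z\rangle,\qquad x\in S.$$

**Definition 2.1.** An operator $B:X\to X^*$ is *quasi-monotone* if
$$\min\{\langle Bx_1,x_2-x_1\rangle,\ \langle Bx_2,x_1-x_2\rangle\}\le0,\quad\forall x_1,x_2\in X.$$

For such an operator on $\mathbb R^m$, let $\mathcal B$ be the closure of $\{(x,Bx/\|Bx\|):Bx\ne0\}$. Passing to limits gives
$$\min\{\langle u_1,x_2-x_1\rangle,\ \langle u_2,x_1-x_2\rangle\}\le0,\quad\forall(x_1,u_1),(x_2,u_2)\in\mathcal B.\tag{2.1}$$

**Lemma 2.2** (cf. [19]). *If $B$ is continuous and quasi-monotone on $\mathbb R^m$, then every nontrivial solution $\bar x$ is a Minty solution.*

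*Proof.* For $x\in S$ and $\varepsilon>0$, put $x_\varepsilon=x+\varepsilon B\bar x$. Then $\langle B\bar x,x_\varepsilon-\bar x\rangle>0$, so $\langle Bx_\varepsilon,x_\varepsilon-\bar x\rangle\ge0$. Let $\varepsilon\to0$. □

**Lemma 2.3** [5]. *If $S$ is a nonempty, weakly compact, convex subset of a Banach space and $B$ is continuous and quasi-monotone, then $VI(S,B)\ne\emptyset$.*

**Lemma 2.4** [7]. *If $\Gamma$ is a $k\times l$ matrix with independent standard Gaussian entries, then $\mathbb P(\|\Gamma\|>\sqrt k+\sqrt l+a)\le e^{-a^2/2}$ for all $a>0$.*

We identify an affine function $\phi(z)=\langle\omega,z\rangle+\omega_0$ on $\mathbb R^d$ with $(\omega,\omega_0)\in\mathbb R^{d+1}$. The Gaussian measure $N(0,s^2I)$ on this space is denoted by $\gamma_s$. We put
$$\Delta(\phi_1,y_1;\phi_2,y_2):=\min\{(\phi_1-\phi_2)(y_1),\ (\phi_2-\phi_1)(y_2)\}.$$
To each $y\in\mathbb R^d$ we attach the affine function
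$$g_y(z):=\|z-y\|^2-\|z\|^2=-2\langle y,z\rangle+\|y\|^2.$$

The exceptional sets below are continuous images of sets defined by closed conditions and finitely many open conditions in Euclidean spaces. They are therefore $\sigma$-compact, and Fubini's theorem applies to them.

## 3. Proposed Method

The error bound uses only the first of the following two sets of hypotheses.

**Assumption 3.1.**

(a) $B:\mathbb R^m\to\mathbb R^m$ is quasi-monotone.

(b) $C\subset U\subset\mathbb R^d$ is nonempty, compact and convex.

(c) $T_0:\mathbb R^d\to\mathbb R^m$ is a fixed affine map, $\sigma>0$, and
$$Ty=T_0y+\sigma\,\Gamma\binom y1,$$
where $\Gamma$ is an $m\times(d+1)$ matrix with independent standard Gaussian entries. We denote the linear part of $T$ by $M$ and put $S=TC$.

**Assumption 3.2.**

(a) $B$ is uniformly continuous and $\|Bx\|\le\beta$ on $\mathbb R^m$.

(b) $\rho_n\ge0$ and $\Psi:=\sum_{n\ge1}\rho_n<\infty$.

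By Assumption 3.2(a), for each $\varepsilon>0$ there is $Q(\varepsilon)\in(0,\infty)$ with
$$\|Bx-Bw\|\le Q(\varepsilon)\|x-w\|+\varepsilon,\quad\forall x,w\in\mathbb R^m.\tag{3.1}$$

---

**Algorithm 3.3.**

**Step 0:** Draw $T$ once and put $S=TC$. Choose $x_1\in S$ and $\lambda_1>0$, and let $n=1$.

**Step 1:** Put $w_n=P_S(x_n-\lambda_nBx_n)$.

**Step 2:** Put $x_{n+1}=w_n-\lambda_n(Bw_n-Bx_n)$ and
$$\lambda_{n+1}=\min\left\{\frac{\|x_n-w_n\|}{4\|Bx_n-Bw_n\|},\ \lambda_n+\rho_n\right\},\tag{3.2}$$
where the quotient is $+\infty$ if $Bx_n=Bw_n$. Increase $n$ by one and return to Step 1.

---

**Remark 3.4.**

(i) Steps 1 and 2 are the method of Liu and Yang [10], whose step size rule is also used in [14]. Only the deformation in Step 0 is added.

(ii) The choice $d=m$, $T_0=I$ gives a deformation of a given feasible set. The freedom in $d$ and $T_0$ also covers sets given as affine images of simpler ones.

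(iii) As in [14], quasi-monotonicity is required on the ambient space. For the error bound, a quasi-monotone operator given on a subset may be extended by zero.

(iv) Boundedness in Assumption 3.2 can be arranged by passing to $Bx/\max\{1,\|Bx\|\}$. This preserves quasi-monotonicity, uniform continuity and the solution set.

## 4. Convergence Analysis

We begin with three lemmas on families of affine functions. In the first one $d=1$, so that the affine functions form a plane.

**Lemma 4.1.** *Let $\tau,s>0$, and let $E$ be a set of affine functions on $\mathbb R$ contained in a coordinate square of side $s$. Suppose that each $f\in E$ is assigned a closed interval $I_f\subset[-2,2]$ of length $\ell_f>0$, and that*
$$\Delta(f_1,\xi_1;f_2,\xi_2)\le\tau(\ell_{f_1}^2+\ell_{f_2}^2)\tag{4.1}$$
*whenever $f_i\in E$ and $\xi_i$ is an endpoint of $I_{f_i}$. Then $E$ has outer area at most $c\tau s$.*

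*Proof.* We may assume $\tau\le s$, since the square has area $s^2$. Let $a_f$ be the midpoint of $I_f$, and define
$$Z_f=\{(\xi,\eta):|\xi-a_f|\le\ell_f/4,\ \ \tau\ell_f^2\le\eta-f(\xi)\le2\tau\ell_f^2\}.$$
This parallelogram has area $|Z_f|=\tau\ell_f^3/2$. On $[-2,2]$, each $f\in E$ differs from the centre of the square by at most $3s/2$. Hence all the $Z_f$ lie in one set of area at most $4(3s+32\tau)\le140s$.

Suppose that $(\xi,\eta)\in Z_{f_1}\cap Z_{f_2}$. Write $\ell_i=\ell_{f_i}$, and let $k$ be the slope of $f_1-f_2$. We claim that
$$|k|\le12\tau\max\{\ell_1,\ell_2\}.\tag{4.2}$$
Apply (4.1) to the endpoints that maximize $f_1-f_2$ on $I_{f_1}$ and $f_2-f_1$ on $I_{f_2}$. By symmetry, we may assume that $\max_{I_{f_1}}(f_1-f_2)\le\tau(\ell_1^2+\ell_2^2)$. On the other hand,
$$\max_{I_{f_1}}(f_1-f_2)\ge(f_1-f_2)(\xi)+\frac{|k|\ell_1}4\ge\tau\ell_2^2-2\tau\ell_1^2+\frac{|k|\ell_1}4.$$
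Thus $|k|\le12\tau\ell_1$, which proves (4.2).

We also have $|(f_1-f_2)(\xi)|\le2\tau\max\{\ell_1^2,\ell_2^2\}$. Consequently, if $Z_{f_2}$ meets $Z_{f_1}$ and $\ell_2\le2\ell_1$, then
$$|k|\le24\tau\ell_1,\qquad|(f_1-f_2)(a_{f_1})|\le14\tau\ell_1^2.$$
For fixed $f_1$, these inequalities confine $f_2$ to a set of area $1344\tau^2\ell_1^3=2688\tau|Z_{f_1}|$.

Now consider the classes $2^{1-j}<\ell_f\le2^{2-j}$, $j=0,1,\dots$, in turn. From each class, select a maximal family whose parallelograms are disjoint from one another and from those selected earlier. The selected family $E'$ is countable. For every $f\in E$, the set $Z_f$ meets some $Z_{f'}$ with $f'\in E'$ and $\ell_f\le2\ell_{f'}$. The outer area of $E$ is therefore at most $2688\tau\sum_{f'\in E'}|Z_{f'}|\le c\tau s$. □

**Lemma 4.2.** *Let $\tau,s>0$, and let $W$ be a $\sigma$-compact set of triples $(\chi,y,y')\in\mathbb R^{d+1}\times U\times U$ with $y\ne y'$. Suppose that*
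$$\Delta(\chi_1,z_1;\chi_2,z_2)\le\tau\big(\|y_1-y_1'\|^2+\|y_2-y_2'\|^2\big)$$
*whenever $(\chi_i,y_i,y_i')\in W$ and $z_i\in\{y_i,y_i'\}$. Then the set $E$ of first components of $W$ satisfies $\gamma_s(E)\le c\tau\sqrt d/s$.*

*Proof.* Say that $e\in\mathbb R^d$ *detects* a triple if
$$|\langle e,y-y'\rangle|\ge\tfrac12\|y-y'\|,\qquad|\langle e,y\rangle|\le2,\qquad|\langle e,y'\rangle|\le2.$$
A standard Gaussian vector $e$ detects a given triple with probability at least $0.61-2(0.05)>1/2$. Let $E_e$ be the set of first components of the triples detected by $e$. Fubini's theorem gives $\gamma_s(E)\le2\,\mathbb E_e\gamma_s(E_e)$.

Fix $e\ne0$ and write $\chi=\chi^\perp+\alpha\langle e,\cdot\rangle+\alpha_0$, where $\chi^\perp$ is linear with gradient orthogonal to $e$. Under $\gamma_s$ the three components are independent, with $\alpha\sim N(0,s^2/\|e\|^2)$ and $\alpha_0\sim N(0,s^2)$.

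Fix $\chi^\perp$ as well. For each $(\alpha,\alpha_0)$ in the corresponding section of $E_e$, choose a detected triple. Assign to the function $\xi\mapsto\alpha\xi+\alpha_0$ the interval with endpoints $\langle e,y\rangle$ and $\langle e,y'\rangle$. Then (4.1) holds with $4\tau$ in place of $\tau$. By Lemma 4.1, the section has area at most $c\tau s$ in every coordinate square of side $s$.

A centred Gaussian density $\varphi$ on $\mathbb R$ satisfies $\sum_{j\in\mathbb Z}\sup_{[js,(j+1)s]}\varphi\le2\varphi(0)+1/s$. Summing over a grid of squares, we find that the section has probability at most
$$c\tau s\cdot\frac{1+\|e\|}s\cdot\frac2s.$$
Integrate over $\chi^\perp$ and $e$, and use $\mathbb E\|e\|\le\sqrt d$. □

The next lemma lets us shift a random function by an amount that depends on the function itself.

**Lemma 4.3.** *Let $t,s>0$, and let $V\subset\mathbb R^{d+1}\times U$ be $\sigma$-compact. Suppose that*
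$$\Delta(\phi_1,y_1;\phi_2,y_2)\le0,\quad\forall(\phi_1,y_1),(\phi_2,y_2)\in V.\tag{4.3}$$
*Put $F=\{\phi:(\phi,y)\in V\}$ and $\widehat F=\{\phi+tg_y:(\phi,y)\in V\}$. Then*
$$\gamma_s(F)\le\frac{t\sqrt{d+1}}s+e^8\gamma_s(\widehat F).$$

*Proof.* We may assume that $t\le s$ and, by exhaustion, that $V$ is compact. Let $F_0=\{\phi\in F:\|\phi\|\le s^2/t\}$. Markov's inequality gives $\gamma_s(F\setminus F_0)\le t\sqrt{d+1}/s$.

For $\phi\in F_0$, let $y(\phi)$ be the lexicographically least point with $(\phi,y(\phi))\in V$. This is a Borel selection. Take a regular grid of cubes of diameter $\varepsilon\le1/10$ in $\mathbb R^d$. By Fubini's theorem, we can translate the grid so that $y(\phi)$ lies in the interior of a cube for almost every $\phi\in F_0$. Discard the remaining null set, let $q(\phi)$ be the centre of that cube, and define
$$\Phi(\phi)=\phi+tg_{q(\phi)}.$$

The map $\Phi$ is injective. Indeed, suppose that $\Phi(\phi_1)=\Phi(\phi_2)$, and write $y_i=y(\phi_i)$ and $q_i=q(\phi_i)$. If $q_1\ne q_2$, then
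$$(\phi_1-\phi_2)(y_1)=t\big(\|y_1-q_2\|^2-\|y_1-q_1\|^2\big)>0.$$
Likewise $(\phi_2-\phi_1)(y_2)>0$, contrary to (4.3). Hence $q_1=q_2$, and so $\phi_1=\phi_2$.

Since $\Phi$ is injective and is a translation on each of finitely many Borel pieces, it preserves Lebesgue measure. It moves points by at most $3t$. For $\phi\in F_0$, the ratio of the Gaussian densities at $\Phi(\phi)$ and at $\phi$ is therefore at least
$$\exp\left(-\frac{3t\|\phi\|}{s^2}-\frac{9t^2}{2s^2}\right)\ge e^{-8}.$$
Thus $\gamma_s(F_0)\le e^8\gamma_s(\Phi(F_0))$. Finally, $\Phi(F_0)$ lies within distance $3t\varepsilon$ of the compact set $\widehat F$. Let $\varepsilon\to0$. □

We return to the variational inequality. Fix $t>0$. A *defect* of an affine map $T$ is a quadruple $(\bar y,\bar u,y,u)$ such that $\bar y,y\in C$, $\bar y\ne y$, both $(T\bar y,\bar u)$ and $(Ty,u)$ belong to $\mathcal B$, and for all $z\in C$,
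$$\langle\bar u,Tz-T\bar y\rangle\ge0,\tag{4.4}$$
$$\langle u,Tz-Ty\rangle\ge-t\|y-\bar y\|^2-\frac t2\|z-y\|^2.\tag{4.5}$$
So a defect consists of an exact solution and a second point that is unusually close to being a solution, given its distance from the first.

**Lemma 4.4.** *Under Assumption 3.1, the probability that $T$ has a defect is at most $ct\sqrt{md}/\sigma$.*

*Proof.* Let $\mathcal E$ be the set of maps that have a defect. For $v\in\mathbb R^m$, let $\mathcal E_v^+$ be the set of maps that have a defect with $\langle u,v\rangle\ge1$ and $\langle\bar u,v\rangle>0$. Define $\mathcal E_v^-$ in the same way with $\langle\bar u,v\rangle<0$.

For a fixed defect, a standard Gaussian vector $v$ satisfies $\langle u,v\rangle\ge1$ and $\langle\bar u,v\rangle\ne0$ with probability greater than $1/7$. Hence
$$\mathbb P(T\in\mathcal E)\le7\,\mathbb E_v\big[\mathbb P(T\in\mathcal E_v^+)+\mathbb P(T\in\mathcal E_v^-)\big].\tag{4.6}$$
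Fix $v\ne0$ and put $s=\sigma/\|v\|$. Splitting the columns of $\Gamma$ along $v$ and $v^\perp$, we write
$$T=T_\phi:=T'+\phi(\cdot)\,v,$$
where $\phi$ has law $\gamma_s$ and is independent of $T'$. We condition on $T'$.

**The set $\mathcal E_v^-$.** Suppose that $T_1$ and $T_2=T_1+av$, with $a>0$, both belong to $\mathcal E_v^-$. Let $(\bar y_i,\bar u_i,y_i,u_i)$ be corresponding defects. By (4.4),
$$\langle\bar u_2,T_1y_1-T_2\bar y_2\rangle\ge-a\langle\bar u_2,v\rangle>0.$$
By (4.5) and $C\subset U$,
$$\langle u_1,T_2\bar y_2-T_1y_1\rangle\ge a-6t.$$
Now (2.1) forces $a\le6t$. Thus, once the linear part of $\phi$ is fixed, its constant term is confined to an interval of length $6t$. It follows that
$$\mathbb P(T\in\mathcal E_v^-)\le3t/s.\tag{4.7}$$

**The set $\mathcal E_v^+$.** Let $W_0$ consist of the triples $(\phi,\bar y,y)$ that arise from defects of $T_\phi$ with $\langle u,v\rangle\ge1$ and $\langle\bar u,v\rangle>0$. Take two such defects, and write
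$$T_i=T_{\phi_i},\qquad\theta_i=\|y_i-\bar y_i\|,\qquad\chi_i=\phi_i+tg_{\bar y_i}.$$
Let $(z_i,b_i)$ be either $(\bar y_i,\bar u_i/\langle\bar u_i,v\rangle)$ or $(y_i,u_i/\langle u_i,v\rangle)$. Since $\langle b_1,v\rangle=1$,
$$\langle b_1,T_2z_2-T_1z_1\rangle=\langle b_1,T_1z_2-T_1z_1\rangle+(\phi_2-\phi_1)(z_2).\tag{4.8}$$
By (2.1), the left side of (4.8) and its counterpart with the indices exchanged cannot both be positive.

First take $z_i=\bar y_i$ for $i=1,2$. The first term on the right of (4.8) is then nonnegative by (4.4), and so
$$\Delta(\phi_1,\bar y_1;\phi_2,\bar y_2)\le0.\tag{4.9}$$

Next take any of the four choices of $(z_1,z_2)$. Using (4.4) or (4.5), together with $\langle u_1,v\rangle\ge1$ and $\|z_2-y_1\|^2\le2\|z_2-\bar y_1\|^2+2\theta_1^2$, we obtain
$$\langle b_1,T_1z_2-T_1z_1\rangle\ge-2t\theta_1^2-t\|z_2-\bar y_1\|^2.$$
Moreover,
$$(\chi_2-\chi_1)(z_2)=(\phi_2-\phi_1)(z_2)+t\|z_2-\bar y_2\|^2-t\|z_2-\bar y_1\|^2,$$
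and $\|z_2-\bar y_2\|\le\theta_2$. On substituting into (4.8), the terms in $\|z_2-\bar y_1\|^2$ cancel:
$$\langle b_1,T_2z_2-T_1z_1\rangle\ge(\chi_2-\chi_1)(z_2)-2t(\theta_1^2+\theta_2^2).$$
The same holds with the indices exchanged. Therefore
$$\Delta(\chi_1,z_1;\chi_2,z_2)\le2t(\theta_1^2+\theta_2^2).\tag{4.10}$$

By (4.9), Lemma 4.3 applies to $V=\{(\phi,\bar y):(\phi,\bar y,y)\in W_0\}$, for which $F=\{\phi:T_\phi\in\mathcal E_v^+\}$. By (4.10), Lemma 4.2 applies with $\tau=2t$ to the triples $(\phi+tg_{\bar y},\bar y,y)$, whose first components form $\widehat F$. Together the two lemmas give
$$\mathbb P(T\in\mathcal E_v^+)\le ct\sqrt d/s.\tag{4.11}$$

Insert (4.7) and (4.11) into (4.6), and use $\mathbb E\|v\|\le\sqrt m$. □

We can now prove the main result.

**Theorem 4.5.** *There is an absolute constant $c_0$ with the following property. Let Assumption 3.1 hold and let $K>0$. With probability at least*
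$$1-\frac{c_0\sqrt{md}}{\sigma K},$$
*every $\bar y\in C$ for which $\bar x=T\bar y$ is a nontrivial solution on $S=TC$ satisfies*
$$\max_{z\in C}\left\{\frac{\langle B(Ty),Ty-Tz\rangle}{\|B(Ty)\|}-\frac{\|z-y\|^2}{2K}\right\}\ge\frac{\|y-\bar y\|^2}K\tag{4.12}$$
*for all $y\in C$ with $B(Ty)\ne0$. On the same event, with $\kappa=K\|M\|^2$,*
$$\|Bx\|\,\|x-\bar x\|\le\kappa\,r(x)\quad\text{and}\quad\|Bx\|\,\|x-\bar x\|^2\le\kappa\,G(x),\qquad\forall x\in S.\tag{4.13}$$
*In particular, there is almost surely at most one nontrivial solution.*

The left side of (4.12) is a normalized form of Fukushima's regularized gap function [8].

*Proof.* Put $t=1/K$. The left side of (4.12) is nonnegative, so a violation has $y\ne\bar y$. Together with the normalized values of $B$ at $T\bar y$ and $Ty$, it forms a defect. Lemma 4.4 therefore gives the first assertion.

Both inequalities in (4.13) are trivial if $Bx=0$. Otherwise, write $x=Ty$ and note that $\|x-\bar x\|\le\|M\|\|y-\bar y\|$. The left side of (4.12) is at most $G(x)/\|Bx\|$, which gives the second inequality.

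For $\zeta\in Bx+N_S(x)$ and $z\in C$, we have
$$\langle Bx,x-Tz\rangle\le\langle\zeta,x-Tz\rangle\le\|\zeta\|\|M\|\|y-z\|.$$
Hence the left side of (4.12) is also at most $K\|M\|^2r(x)^2/(2\|Bx\|^2)$. This gives $\|Bx\|\|y-\bar y\|\le K\|M\|r(x)$, and the first inequality follows.

Since $r$ vanishes at solutions, the last assertion follows on letting $K\to\infty$. □

The error bound turns (3.1) into a lower bound for the step sizes, valid until the desired accuracy is reached.

**Theorem 4.6.** *Let Assumptions 3.1 and 3.2 hold. Suppose that the set $S$ drawn in Algorithm 3.3 has a nontrivial solution $\bar x$ satisfying (4.13) with some $\kappa>0$. For $\mu>0$ and $\delta\in(0,1]$, put*
$$\underline\lambda=\min\left\{\lambda_1,\frac1{8Q(\mu\delta/(10\kappa))}\right\},\qquad\Lambda=1+\frac{2\kappa}{\mu\underline\lambda},$$
$$J=\log_2\frac{\lambda_1}{\underline\lambda}+\frac{2\Psi}{\underline\lambda},\qquad R=1+\|x_1-\bar x\|+3\beta(\lambda_1+\Psi).$$
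*Then $\|w_n-\bar x\|\le\delta$ or $\|Bw_n\|<\mu$ for some*
$$n\le(J+1)\left(2+3\Lambda^2\log\frac{2\Lambda R}\delta\right).\tag{4.14}$$

*Proof.* Suppose that neither alternative holds for $n=1,\dots,N$. Put $a_n=\|x_n-w_n\|$ and $b_n=\|Bx_n-Bw_n\|$. Since $(x_n-w_n)/\lambda_n-Bx_n\in N_S(w_n)$, inequality (4.13) gives
$$\delta<\|w_n-\bar x\|\le\frac\kappa\mu\left(\frac{a_n}{\lambda_n}+b_n\right),\qquad n\le N.\tag{4.15}$$

We first bound the step sizes. If $n\le N$ and $\lambda_{n+1}<\lambda_n$, then $\lambda_{n+1}=a_n/(4b_n)$ and $a_n/\lambda_n<4b_n$. By (4.15), $b_n>2\varepsilon$ with $\varepsilon=\mu\delta/(10\kappa)$. Now (3.1) yields $b_n\le2Q(\varepsilon)a_n$, so $\lambda_{n+1}\ge1/(8Q(\varepsilon))$. Thus $\lambda_n\ge\underline\lambda$ for all $n\le N+1$.

Call an index $n\le N$ *bad* if $\lambda_{n+1}<\lambda_n/2$, and *good* otherwise. The increases of $\log\lambda_n$ total at most $\Psi/\underline\lambda$, so there are at most $J$ bad indices. Also $\lambda_n\le\lambda_1+\Psi$, and the decreases of $\lambda_n$ total at most $\lambda_1+\Psi$. Hence
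$$\sum_{n\text{ bad}}\lambda_n^2\le2(\lambda_1+\Psi)^2.\tag{4.16}$$

The projection inequality gives $\langle w_n-x_n,w_n-\bar x\rangle\le-\lambda_n\langle Bx_n,w_n-\bar x\rangle$. Expanding the square and using Lemma 2.2, we get
$$\begin{aligned}\|x_{n+1}-\bar x\|^2&\le\|x_n-\bar x\|^2-a_n^2+\lambda_n^2b_n^2-2\lambda_n\langle Bw_n,w_n-\bar x\rangle\\&\le\|x_n-\bar x\|^2-a_n^2+\lambda_n^2b_n^2.\end{aligned}$$
At a good index, (3.2) gives $\lambda_nb_n\le a_n/2$, so the squared distance drops by at least $3a_n^2/4$. At a bad index it grows by at most $4\beta^2\lambda_n^2$. By (4.16), $\|x_n-\bar x\|\le R$ for all $n\le N+1$.

At a good index, (4.15) shows that both $\|w_n-\bar x\|$ and $\|x_n-\bar x\|$ are at most $\Lambda a_n$. Consequently,
$$\|x_{n+1}-\bar x\|^2\le\left(1-\frac3{4\Lambda^2}\right)\|x_n-\bar x\|^2,\qquad\delta<\Lambda a_n\le2\Lambda\|x_n-\bar x\|.$$
A run of consecutive good indices therefore has length at most $1+3\Lambda^2\log(2\Lambda R/\delta)$. There are at most $J+1$ such runs, so $N+1$ does not exceed the right side of (4.14). □

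**Corollary 4.7.** *Let $h,p\in(0,1)$, and let Assumption 3.1 hold with $d=m$, $T_0=I$ and $\sigma=h/\big(6\sqrt{m+\log(2/p)}\big)$. With probability at least $1-p$, the following statements hold.*

(i) *$\|Ty-y\|\le h$ for all $y\in C$, and every nontrivial solution satisfies (4.13) with*
$$\kappa=\frac{48c_0\,m\sqrt{m+\log(2/p)}}{hp}.$$

(ii) *Suppose also that Assumption 3.2 holds and that $\|Bx\|\ge\mu>0$ whenever $\operatorname{dist}(x,C)\le h$. Then $VI(S,B)$ is a single point $\bar x$. For each $\delta\in(0,1]$, we have $\|w_n-\bar x\|\le\delta$ for some $n$ satisfying (4.14).*

(iii) *If, in addition, $B$ is $L$-Lipschitz, then the right side of (4.14) is at most $P\log(2/\delta)$. Here $P$ is a polynomial in $m,1/h,1/p,L,1/\mu,\beta$ whose coefficients depend only on $\lambda_1$ and $\Psi$.*

*Proof.* By Lemma 2.4, $\|\Gamma\|\le4\sqrt{m+\log(2/p)}$ with probability at least $1-p/2$. On this event $\sigma\|\Gamma\|\le2h/3$, so $\|Ty-y\|\le h$ on $C$ and $\|M\|\le2$. Theorem 4.5 with $K=2c_0m/(\sigma p)$ proves (i). Assertion (ii) follows from Lemma 2.3, (4.13) and Theorem 4.6. For (iii), take $Q\equiv L$ and note that $\|x_1-\bar x\|\le4$. □

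If $B$ is Hölder continuous with exponent $\nu\in(0,1)$ and constant $H$, one may take $Q(\varepsilon)=H^{1/\nu}\varepsilon^{1-1/\nu}$. For $\Psi=0$ and the other data fixed, the bound in (ii) is then $O(\delta^{-2(1-\nu)/\nu}\log^2(2/\delta))$.

We finish with the reflexive setting of [14]. The next result is an analogue for quasi-monotone problems of Stegall's variational principle [16], with deformations of the set in place of linear perturbations. Let $\mathcal A$ be the Banach space of continuous affine maps $T:X\to X$, normed by $\sup_{\|y\|\le1}\|Ty\|$.

**Theorem 4.8.** *Let $X$ be a separable reflexive Banach space, let $C$ be a nonempty closed convex subset of its unit ball, and let $B:X\to X^*$ be continuous and quasi-monotone. Let $\mathcal O\subset\mathcal A$ be an open set such that $B$ has no zero on $TC$ for any $T\in\mathcal O$. Then, for all $T$ in a dense $G_\delta$ subset of $\mathcal O$, the problem on $S=TC$ has a unique solution $\bar x$, and*
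$$x_n\in S,\quad\frac{G(x_n)}{\|Bx_n\|}\to0\qquad\Longrightarrow\qquad\|x_n-\bar x\|\to0.$$

*Proof.* For $T\in\mathcal O$ and $\varepsilon\ge0$, let
$$C_\varepsilon(T)=\{y\in C:\langle B(Ty),Tz-Ty\rangle\ge-\varepsilon\|B(Ty)\|\ \text{ for all }z\in C\}.$$
Since $TC$ is weakly compact, Lemma 2.3 lets us choose $y(T)\in C_0(T)$. Let $u(T)$ be the normalized value of $B$ at $Ty(T)$.

Fix $\theta\in(0,1)$ and a nonempty open set $\mathcal W\subset\mathcal O$. The spaces $X$ and $X^*$ are separable. By Baire's theorem, there are $y_0\in C$ and a unit functional $u_0$ such that
$$\mathcal D=\{T\in\mathcal W:\|y(T)-y_0\|\le\theta/4,\ \|u(T)-u_0\|\le1/2\}$$
is dense in some nonempty open set $\mathcal W'\subset\mathcal W$.

Take $T\in\mathcal W'$, and choose $\delta>0$ so that $\mathcal W'$ contains the ball of radius $6\delta/\theta$ about $T$. We claim that $\|y-y_0\|\le\theta$ for every $y\in C_{\delta/4}(T)$.

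Suppose that this fails for some $y$, and put $u=B(Ty)/\|B(Ty)\|$. Choose unit vectors $v,v_0$ with $\langle u,v\rangle=\langle u_0,v_0\rangle=1$. Choose $f\in X^*$ with $\langle f,y-y_0\rangle=1$ and $\|f\|\le1/\theta$. The affine map
$$Hz=\delta v-\delta\langle f,z-y_0\rangle(v+v_0)$$
has norm at most $5\delta/\theta$ and satisfies $Hy=-\delta v_0$. Pick $T'=T+H'\in\mathcal D$ with $\|H'-H\|<\delta/4$, and put $y'=y(T')$ and $u'=u(T')$. Then $\langle u',v_0\rangle\ge1/2$ and $\|Hy'-\delta v\|\le\delta/2$. Therefore
$$\langle u',Ty-T'y'\rangle\ge-\langle u',H'y\rangle>\frac\delta2-\frac\delta4>0,$$
$$\langle u,T'y'-Ty\rangle\ge\langle u,H'y'\rangle-\frac\delta4>\frac\delta2-\frac\delta4-\frac\delta4=0.$$
This contradicts quasi-monotonicity and proves the claim.

Since $\mathcal W$ was arbitrary, $\lim_{\varepsilon\downarrow0}\operatorname{diam}C_\varepsilon(T)\le2\theta$ on a dense open subset of $\mathcal O$. Intersect these sets over $\theta=1/2,1/3,\dots$. On the intersection, the sets $C_\varepsilon(T)$ shrink in norm to $y(T)$, which proves both assertions. □

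## 5. Examples

**Example 5.1** (The dependence on $d$, $\sigma$ and $K$ is optimal). Let $B$ be a constant unit vector $u$, let $T_0=0$, and let $C=[-d^{-1/2},d^{-1/2}]^d$. Then $\omega=M^{\top}u$ has law $N(0,\sigma^2I)$, and the solution has coordinates $\bar y_i=-\operatorname{sign}(\omega_i)/\sqrt d$.

Let $y$ be obtained from $\bar y$ by changing the sign of the $i$th coordinate. The left side of (4.12) is at most $2|\omega_i|/\sqrt d$, while the right side equals $4/(dK)$. So (4.12) fails whenever $|\omega_i|<2/(K\sqrt d)$ for some $i$. By independence, this has probability at least $c\min\{1,\sqrt d/(\sigma K)\}$. Thus the failure probability for (4.12) is sharp up to a factor $c\sqrt m$.

**Example 5.2** (Translations are not enough). Let $C=[-\frac12,\frac12]\times[0,\frac12]$ and $B(\xi,\eta)=(f(\xi),1)$, where $f(\xi)=\operatorname{sign}(\xi)e^{-1/\xi^2}$ and $f(0)=0$. This operator is smooth, monotone and nowhere zero.

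On $C+(a,b)$ with $|a|<1/2$, the solution is $(0,b)$, and $r(\xi,b)=|f(\xi)|$ for small $\xi$. Hence no error bound of any Hölder order holds on $C$ or on any nearby translate. The linear part of the deformation is therefore needed.

**Example 5.3** (The role of zeros). Let $Bx=x^2$ on $\mathbb R$ and $C=[-1,1]$; compare [14, Example 5.1]. For $T$ near the identity, the solutions on $TC$ are the left endpoint, which is nontrivial, and the zero of $B$. Both have residual zero. So in (4.13) the point $\bar x$ cannot be an arbitrary solution, and the factor $\|Bx\|$ cannot be dropped.

**Example 5.4** (Step sizes without Lipschitz continuity). Let $Bx=\operatorname{sign}(x)\sqrt{|x|}$, which is monotone and uniformly continuous. For distinct $x,w\in[-a,a]$, the quotient in (3.2) is at most $\sqrt a/2$. Thus uniform continuity alone gives no positive lower bound for this quotient.

The proof of [14, Lemma 4.1] obtains such a bound by letting $\varepsilon$ in (3.1) vary with the iterates while $Q$ stays fixed, which is not justified. In Theorem 4.6, the error bound allows $\varepsilon$ to be fixed in terms of the target accuracy.

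## 6. Conclusion

In finite dimensions, quasi-monotonicity alone yields, with high probability, a global error bound at any nontrivial solution once the feasible set is randomly deformed. The constant is polynomial and does not depend on the operator or on the shape of the set. For bounded, uniformly continuous operators that stay away from zero on the deformed set, this gives distance guarantees for a known linesearch-free method. For continuous nonvanishing operators on separable reflexive spaces, a generic deformation turns a vanishing normalized gap into strong convergence, without weak continuity or a hybrid projection step.

All these statements concern the deformed problem, and Example 5.2 shows that the error bound can fail for the original one. We have not optimized the constant $c_0$, and we do not know whether the factor $\sqrt m$ in Theorem 4.5 can be removed.
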